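# Tight worst-case bounds on families of bottom theories for inverse subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse subsumption searches for hypotheses among the theories that subsume a bottom theory, that is, a clausal theory that already explains the examples. Yamamoto, Inoue and Iwanuma made this search complete by adding tautologies. With $n$ tautologies, their bottom theory can have $2^n$ clauses. We ask how much is saved by using several smaller bottom theories instead. We study the problem with an empty background theory, one ground atom as the example, and $n\ge2$ further atoms that hypotheses may use with either sign. Our main result is that any family of bottom theories that reaches all hypotheses with $n+1$ clauses of at most two literals has total size at least $2^n$. The single theory of Yamamoto et al. attains this bound, and it is the only optimum up to literals outside the hypothesis language. For definite hypotheses on the same problem, we determine the number of bottom theories needed when each has at most $s$ clauses. It is $\big(\Theta(n/(1+\ln(s/n)))\big)^n$ throughout the range $n+1\le s\le2^n$. Both lower bounds allow bottom theories to contain non-Horn clauses, variables and new predicates.

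**Keywords** Inverse subsumption · Bottom theory · Explanatory induction · Lower bounds · Inductive logic programming

## 1 Introduction

In explanatory induction we are given a background theory $B$ and examples $E$, and we seek a hypothesis $H$ that is consistent with $B$ and satisfies $B\wedge H\models E$. Progol (Muggleton 1995), HAIL (Ray et al. 2003) and Imparo (Kimber et al. 2009) first build a specific explanation $T$ and then search the theories that subsume it:

$$B\wedge T\models E,\qquad H\succeq T. \tag{1}$$

We call any such $T$ a *bottom theory*. Every $H$ found in this way explains the examples, but some hypotheses may be missed.

Yamamoto et al. (2012) showed that one bottom theory can serve all hypotheses associated with a given bridge theory and a given finite set of ground literals. Their construction uses a tautology $A\vee\neg A$ for each atom allowed with both signs. They point out that it becomes expensive when there are many such atoms, and leave this issue for future work. Indeed, each tautology can double the number of clauses.

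A procedure need not rely on one bottom theory, however. It may try several bridge theories, or several small sets of tautologies. It may also enumerate bottom theories directly, as Imparo does. So the cost of completeness has to be measured over *families* of bottom theories.

*Example 1* Let $B=\emptyset$ and $E=\{g\}$. Consider the eight hypotheses

$$\{l_1,\ l_1\supset l_2,\ l_2\supset g\},$$

where one of $l_1,l_2$ is a literal on $a_1$ and the other is a literal on $a_2$. With both tautologies, the bottom theory consists of the four clauses $\pm a_1\vee\pm a_2\vee g$. All eight hypotheses subsume it. The smaller theory

$$\{a_1\vee g,\ \ \neg a_1\vee a_2\vee g,\ \ \neg a_1\vee\neg a_2\vee g\}$$

is subsumed only by the four hypotheses with $l_1=a_1$ or $l_2=\neg a_1$. Exchanging $a_1$ and $\neg a_1$ gives a theory for the other four. Each theory has become smaller, but the total has risen from four clauses to six.

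We prove that the same happens with any number $n\ge2$ of atoms $a_j$, however the family is chosen. There are $2^nn!$ implication chains through these atoms, and each is its own bottom theory of size $n+1$. Yet a bottom theory with $s$ clauses is subsumed by at most a fraction $s/2^n$ of them. Every complete family therefore has total size at least $2^n$, and equality essentially characterizes the construction of Yamamoto et al.

One may still prefer small bottom theories because they can be handled one at a time. For the definite hypotheses of the same problem, let $N(n,s)$ be the least number of bottom theories of size at most $s$ that reach them all. For $n+1\le s\le 2^n$ we prove

$$\Big(\frac{n}{5\ell}\Big)^n\le N(n,s)\le\Big(\frac{3n}{\ell}\Big)^n,\qquad \ell=1+\ln\frac sn. \tag{2}$$

The lower bound already holds for the $n!$ definite chains. In particular, a complete procedure whose bottom theories have polynomial size needs $n^{n-o(n)}$ of them.

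Section 2 sets up the model and translates subsumption into a condition on paths in the Boolean cube. Section 3 proves the exact bound on total size, and Sect. 4 proves (2). Section 5 gives a consequence for monotone formulas and discusses earlier work, and Sect. 6 concludes. The two counting theorems behind the lower bounds are proved in the appendices.

## 2 Background

### 2.1 Preliminaries

We treat a clause as a finite set of literals and a clausal theory as a finite set of clauses. The *size* $|T|$ of a theory is its number of clauses. A clause is *definite* if it has exactly one positive literal. A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. For ground $C$ this means $C\subseteq D$. We write $H\succeq T$ if every clause of $T$ is subsumed by some clause of $H$.

We put $[n]=\{1,\dots,n\}$ and write a permutation of $[n]$ as $\pi=(\pi_1,\dots,\pi_n)$. Euler's constant is $\gamma=0.577\ldots$. Throughout, $n\ge2$.

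### 2.2 Families of bottom theories

**Definition 1** (Complete family) A *bottom theory* wrt $B$ and $E$ is a clausal theory $T$ with $B\wedge T\models E$. A family $\mathcal T$ of bottom theories is *complete* for a class $\mathcal H$ of hypotheses if every $H\in\mathcal H$ subsumes some $T\in\mathcal T$. The *total size* of the family is $\|\mathcal T\|=\sum_{T\in\mathcal T}|T|$.

We place no restriction on the language of $T$ or on how $T$ is computed. The hypothesis itself must subsume $T$, as in the Main Theorem of Yamamoto et al. (2012). We now recall the ground case of that theorem.

A *bridge theory* is a ground clausal theory $F$ with $B\wedge\neg E\models F$. An *induction field* is given by a finite set $\mathbf L$ of ground literals. The theory $\mathit{Taut}(\mathbf L)$ consists of the clauses $A\vee\neg A$ with $A,\neg A\in\mathbf L$. For a ground theory $S$, form all clauses obtained by choosing one literal from each clause of $S$ and negating the chosen literals. The inclusion-minimal ones make up the *minimal complement* $M(S)$. The operator $\tau$ deletes tautologies. Put

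$$BT(F,\mathbf L)=\tau\big(M(F\cup \mathit{Taut}(\mathbf L))\big).$$

This theory is equivalent to $\neg F$, so it is a bottom theory. Yamamoto et al. prove that it is subsumed by every hypothesis $H$ whose literals lie in $\mathbf L$ and which satisfies $F\models\neg H$.

Unless stated otherwise, we work with distinct ground atoms $a_1,\dots,a_n,g$ and the problem

$$B=\emptyset,\qquad E=\{g\},\qquad \mathbf L_n=\{a_1,\neg a_1,\dots,a_n,\neg a_n,g\}. \tag{3}$$

Here $BT_n=BT(\{\neg g\},\mathbf L_n)$ consists of the $2^n$ clauses $\pm a_1\vee\dots\vee\pm a_n\vee g$. The family $\{BT_n\}$ is complete for all hypotheses with literals in $\mathbf L_n$.

### 2.3 Chains and their paths

For $v\in\{0,1\}^n$, let $I_v$ be the Herbrand interpretation whose true atoms are exactly those $a_j$ for which coordinate $j$ of $v$ is $1$. In particular, $g$ is false in $I_v$.

**Definition 2** (Chain) Let $u\in\{0,1\}^n$, and let $\pi$ be a permutation of $[n]$. Let $l_i$ be the literal on $a_{\pi_i}$ that is false in $I_u$. The *chain* $H(u,\pi)$ consists of the clauses

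$$C_0=l_1,\qquad C_i=(l_i\supset l_{i+1})\quad(1\le i<n),\qquad C_n=(l_n\supset g).$$

Its *path* is the sequence $v_0,\dots,v_n$, where $v_0=u$ and $v_i$ is obtained from $v_{i-1}$ by flipping coordinate $\pi_i$.

There are $2^nn!$ chains. Each is consistent and entails $g$, so each is a hypothesis for (3). The $n!$ chains with $u=(0,\dots,0)$ are the *definite chains*.

In $I_{v_i}$ the literals $l_1,\dots,l_i$ are true and $l_{i+1},\dots,l_n$ are false. Thus $C_i$ is the only clause of the chain that is false in $I_{v_i}$.

Let $T$ be a bottom theory for (3). Since $T\models g$, no $I_v$ is a model of $T$. For each $v$, fix a clause $D_v\in T$ that is false in $I_v$. All ground literals of $D_v$ are then false in $I_v$. Define

$$K_T(v)=\{j\in[n]: a_j\notin D_v\text{ and }\neg a_j\notin D_v\}.$$

**Lemma 1** *Let $T$ be a bottom theory for (3).*

1. $\sum_{v}2^{-|K_T(v)|}\le|T|$.
2. *If $H(u,\pi)\succeq T$, then $C_i\subseteq D_{v_i}$ for $0\le i\le n$.*

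*Proof of Lemma 1* Fix $D\in T$. The points $v$ with $D_v=D$ have the same set $K=K_T(v)$, and they agree on all coordinates outside $K$. There are at most $2^{|K|}$ such points, so together they contribute at most $1$ to the sum. This proves the first part.

For the second part, some clause of the chain is contained in $D_{v_i}$. That clause is false in $I_{v_i}$, so it is $C_i$. □

## 3 The total size of a complete family

### 3.1 Paths with forbidden directions

By Lemma 1, the path of a chain that subsumes $T$ cannot enter or leave a point $v$ in a direction from $K_T(v)$. We count the paths that obey restrictions of this kind.

**Definition 3** (Avoiding pair) Let $K$ assign a set $K(v)\subseteq[n]$ to each $v\in\{0,1\}^n$. A pair $(u,\pi)$ *avoids* $K$ if its path satisfies $\pi_i,\pi_{i+1}\notin K(v_i)$ for $1\le i\le n-1$.

**Theorem 1** *For every $K$, the number of pairs that avoid $K$ is at most*

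$$n!\sum_{v\in\{0,1\}^n}2^{-|K(v)|}.$$

*Equality holds only if $K(v)=\emptyset$ for all $v$.*

*Proof* See Appendix A. □

The proof reveals a random avoiding path from each of its interior points, once forwards and once backwards. A forbidden direction reduces the number of choices whenever it has not yet been revealed. In a single scan this may happen rarely. Summed over all scans, however, each forbidden direction saves at least $\ln4$ in entropy, wherever it occurs in $\pi$.

### 3.2 Optimality of the bottom theory with all tautologies

**Main Theorem** *Consider problem (3) with $n\ge2$.*

1. *A bottom theory $T$ is subsumed by at most $n!\,|T|$ of the $2^nn!$ chains.*
2. *Every family $\mathcal T$ that is complete for the chains satisfies $\|\mathcal T\|\ge2^n$.*
3. *If such a family has $\|\mathcal T\|=2^n$, then it has one member. Deleting the literals outside $\mathbf L_n$ from that member gives $BT_n$.*

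*Proof of Main Theorem* Let $z(T)$ be the number of chains that subsume $T$. If $H(u,\pi)\succeq T$, then $(u,\pi)$ avoids $K_T$ by Lemma 1(2). Theorem 1 and Lemma 1(1) give

$$z(T)\le n!\sum_v2^{-|K_T(v)|}\le n!\,|T|. \tag{4}$$

This is part 1. For a complete family,

$$2^nn!\le\sum_{T\in\mathcal T}z(T)\le n!\,\|\mathcal T\|,$$

which is part 2.

Suppose that $\|\mathcal T\|=2^n$. Then (4) holds with equality for every $T\in\mathcal T$. By Theorem 1, $K_T(v)=\emptyset$ for all $v$, and hence $|T|=2^n$. So $\mathcal T$ has a single member $T$.

For each $j$, the clause $D_v$ contains the literal on $a_j$ that is false in $I_v$, and it does not contain the opposite literal. The $2^n$ clauses $D_v$ are therefore distinct and exhaust $T$. Every $v$ is the last point of the path of some chain, and that chain subsumes $T$. Lemma 1(2) then gives $g\in D_v$. Thus the clauses $D_v\cap\mathbf L_n$ are exactly those of $BT_n$. □

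It follows that the least total size is exactly $2^n$ for every class of hypotheses over $\mathbf L_n$ that contains the chains. Part 1 also applies to incomplete procedures: reaching a fraction $\varepsilon$ of the chains requires total size at least $\varepsilon2^n$.

### 3.3 Definite hypotheses over a disjunctive background

Most chains are not definite. The same exact bound holds for definite hypotheses if the background theory supplies the complementary atoms. Let

$$B'=\{p_j\vee q_j,\ \neg p_j\vee\neg q_j: j\in[n]\}.$$

In the implications of Definition 2, replace each $l_i=a_j$ by $p_j$ and each $l_i=\neg a_j$ by $q_j$. Call the resulting class $\mathcal H'$. Its members are hypotheses wrt $B'$ and $\{g\}$. Each has $n+1$ definite clauses with at most one body atom.

**Corollary 1** *The least total size of a family of bottom theories wrt $B'$ and $\{g\}$ that is complete for $\mathcal H'$ is $2^n$. It is attained by $BT(B'\cup\{\neg g\},\mathbf L')$, where $\mathbf L'$ consists of $g$ and all literals on the atoms $p_j,q_j$.*

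*Proof of Corollary 1* Redefine $I_v$ so that its true atoms are the $p_j$ for the coordinates $j$ equal to $1$ and the $q_j$ for the other coordinates. This is a model of $B'$ in which $g$ is false. So every bottom theory $T$ again has a clause $D_v$ that is false in $I_v$. Let $K_T(v)$ be the set of $j$ for which $D_v$ has no literal on $p_j$ or $q_j$. The proofs of Lemma 1 and of (4) apply unchanged and give the lower bound.

The stated theory is complete by the theorem recalled in Sect. 2.2. Each of its clauses consists of $g$ and exactly one literal on each $p_j$ and each $q_j$. The assignment that falsifies such a clause satisfies $B'\cup\{\neg g\}$, and there are only $2^n$ such assignments. □

## 4 The number of small bottom theories

We return to problem (3). Let $\mathcal D_n$ be the class of all hypotheses made of definite clauses with literals in $\mathbf L_n$. Neither the number of clauses nor their length is restricted.

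### 4.1 Permutations chosen from few lists

Suppose that a definite chain subsumes $T$. Its next atom is always a positive literal of the clause attached to the atoms derived so far. If these clauses were short, there would be few such chains. But a small theory can have long clauses. The next theorem bounds the number of chains using only the number of clauses.

**Theorem 2** *Let $s\ge n$, and let $\mathcal A$ be a family of at most $s$ subsets of $[n]$. For each $P\subsetneq[n]$, let $A(P)$ be a member of $\mathcal A$ disjoint from $P$. Then the number of permutations $\pi$ with*

$$\pi_t\in A(\{\pi_1,\dots,\pi_{t-1}\})\qquad\text{for all }t\in[n]$$

*is at most $\big(e^{\gamma}(1+\ln(s/n))\big)^n$.*

*Proof* See Appendix B. □

**Corollary 2** *Let $s\ge n$. A bottom theory for (3) with at most $s$ clauses is subsumed by at most $\big(e^{\gamma}(1+\ln(s/n))\big)^n$ definite chains.*

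*Proof of Corollary 2* Let $T$ be the theory, and let $\mathcal A$ consist of the sets $\{j:a_j\in D\}$ for $D\in T$. If $P$ has indicator vector $v$, put $A(P)=\{j:a_j\in D_v\}$. This set is disjoint from $P$ because $D_v$ is false in $I_v$. For a definite chain that subsumes $T$, Lemma 1(2) gives $a_{\pi_t}\in D_{v_{t-1}}$ for all $t\in[n]$. So Theorem 2 applies. □

### 4.2 A matching family

The construction below is a clausal form of the tower of cubes (see Johnson et al. 2015). Koivisto and Parviainen (2010) used ordered partitions in a similar way for permutation problems.

**Definition 4** (Block theory) Let $V=(V_1,\dots,V_r)$ be an ordered partition of $[n]$. For $k\in[r]$ and $W\subsetneq V_k$, let $D(k,W)$ be the clause

$$\bigwedge_{j\in V_1\cup\dots\cup V_{k-1}\cup W}a_j\ \supset\ g\vee\bigvee_{j\in V_k\setminus W}a_j.$$

The *block theory* $T_V$ consists of these clauses and $a_1\wedge\dots\wedge a_n\supset g$.

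**Lemma 2** *Let $b_1,\dots,b_r$ be positive integers with sum $n$. The block theories with $|V_k|=b_k$ for all $k$ are bottom theories of size $1+\sum_k(2^{b_k}-1)$. They form a complete family for $\mathcal D_n$.*

*Proof of Lemma 2* The size follows from the definition. Consider an assignment in which $g$ is false. If all $a_j$ are true, it falsifies the last clause of $T_V$. Otherwise let $V_k$ be the first block with a false atom, and let $W$ index the true atoms of that block. The assignment falsifies $D(k,W)$. Hence $T_V\models g$.

Let $H\in\mathcal D_n$, and call $j$ *derivable* if $H\models a_j$. By forward chaining, list the derivable indices so that each listed $a_j$ is the head of a clause $C^j\in H$ whose body uses only earlier indices. Append the other indices in any order. Since $H\models g$, some $C^g\in H$ has head $g$ and only derivable indices in its body. Cut the list into consecutive blocks of sizes $b_1,\dots,b_r$ to obtain $V$.

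The clause $C^g$ subsumes the last clause of $T_V$. For a clause $D(k,W)$, let $j$ be the first index of $V_k\setminus W$ in the list. All earlier indices occur in the body of $D(k,W)$. If $j$ is derivable, then $C^j\subseteq D(k,W)$. If it is not, then all derivable indices precede $j$, and $C^g\subseteq D(k,W)$. Thus $H\succeq T_V$. □

*Example 2* For $n=4$, blocks of size one give 24 theories of 5 clauses. Blocks of size two give 6 theories of 7 clauses. A single block gives $BT_4$, with 16 clauses.

### 4.3 The trade-off

**Theorem 3** *Let $n+1\le s\le2^n$ and $\ell=1+\ln(s/n)$. Let $\mathcal H\subseteq\mathcal D_n$ contain all definite chains. Let $N$ be the least number of bottom theories for (3), each of size at most $s$, that form a complete family for $\mathcal H$. Then*

$$\Big(\frac{n}{5\ell}\Big)^n\le N\le\Big(\frac{3n}{\ell}\Big)^n.$$

*Proof of Theorem 3* Corollary 2 gives $N\ge n!/(e^\gamma\ell)^n$. The lower bound follows from $n!\ge(n/e)^n$ and $e^{1+\gamma}<5$.

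For the upper bound, let $b$ be the largest integer in $[n]$ with

$$\frac{2^b-1}{b}\le\frac{s-1}{n}.$$

It exists because $s\ge n+1$. Apply Lemma 2 with blocks of size $b$, except for a last block of size $b'$ with $1\le b'\le b$. Since $(2^k-1)/k$ increases with $k$, each block theory has at most $1+n(2^b-1)/b\le s$ clauses. The number of these theories is

$$\frac{n!}{\prod_kb_k!}\le\frac{n^n}{\prod_kb_k^{b_k}}=\Big(\frac nb\Big)^n\Big(\frac b{b'}\Big)^{b'}\le\Big(\frac{e^{1/e}n}{b}\Big)^n.$$

The first inequality comes from the multinomial expansion of $(b_1+\dots+b_r)^n$. The second uses $(b/b')^{b'}\le e^{b/e}$ and $b\le n$.

It remains to compare $b$ with $\ell$. If $b=n$, then $s/n\le2^b$. If $b<n$, the maximality of $b$ gives

$$\frac sn<\frac{2^{b+1}-1}{b+1}+\frac1n\le\frac{2^{b+1}}{b+1}\le2^b.$$

In both cases $\ell\le1+b\ln2\le2b$. Since $2e^{1/e}<3$, the upper bound follows. □

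For these classes, bottom theories of size $2^{n^{o(1)}}$ require a family with $n^{n-o(n)}$ members. Conversely, a complete family with $2^{O(n)}$ members must contain a theory of size $2^{\Omega(n)}$.

## 5 Further topics and related work

### 5.1 Monotone formulas of depth three

The condition that $H$ subsumes a member of $\mathcal T$ is an OR over theories, of an AND over their clauses, of an OR over possible subsuming clauses. The Main Theorem therefore gives an exact formula lower bound.

Take a Boolean variable $x_C$ for each clause $C$ of one or two literals from $\mathbf L_n$. Let $f_n(x)=1$ if and only if $\{C:x_C=1\}\models g$. This is a monotone form of unsatisfiability for 2-CNF formulas.

**Corollary 3** *The least number of bottom OR gates in a monotone OR–AND–OR formula for $f_n$ is $2^n$. It is attained by a single CNF.*

*Proof of Corollary 3* For the upper bound, use one gate for each $v$, reading the variables $x_C$ with $C$ false in $I_v$.

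For the lower bound, let $\Phi$ be one of the CNFs below the top gate. Replace each gate of $\Phi$ by the union of the clauses whose variables it reads, and call the resulting theory $T_\Phi$. Every chain accepted by $\Phi$ subsumes $T_\Phi$.

For each $v$, the clauses true in $I_v$ do not entail $g$, so $\Phi$ rejects the input that selects them. Some gate of $\Phi$ therefore reads only clauses false in $I_v$. Hence $T_\Phi$ is false in every $I_v$. As its atoms are among $a_1,\dots,a_n,g$, we get $T_\Phi\models g$. The theories $T_\Phi$ form a complete family for the chains, and the Main Theorem applies. □

### 5.2 Comparison with earlier results

Yamamoto et al. (2012) proved completeness and applied it to CF-induction (Inoue 2004), without a lower bound on size. Later work on dualization observed that the theory obtained with all tautologies is irredundant (see the discussion of bottom formulas in Inoue and Sakama 2013). That excludes deleting a clause. The Main Theorem excludes, for problem (3), every replacement of smaller total size.

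Toth (2014) proved that Imparo is complete by inverse subsumption for definite programs and ground atomic examples. His proof chooses the connected theory from ground instances of the target hypothesis, so it allows a different bottom theory for each hypothesis. Theorem 3 shows how much sharing between hypotheses is possible on (3), even when non-Horn bottom theories are admitted.

Bounding the fraction of inputs accepted per clause is an established route to lower bounds for depth-three formulas. Hirahara (2017) develops it as a general duality. Averaging over orders of exposure is the idea behind the entropy proof of Brégman's theorem by Radhakrishnan (1997) and the coding lemma of Paturi et al. (1999). Appendix A uses that idea with cyclic scans in both directions, which is what gives the exact constant.

Johnson et al. (2015) asked how many maximal chains a family of $s$ subsets of $[n]$ can contain, and conjectured that towers of cubes are extremal. Ameli et al. (2026) and Dallant and Kozma (2026) refuted the conjecture. Andoni et al. (2026) characterized the optimal exponential rate for $s=2^{\sigma n}$ by an entropy optimization. These results assume a bound on the number of initial segments $\{\pi_1,\dots,\pi_t\}$. They do not apply directly here, because one clause can serve as $D_v$ for many initial segments.

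Theorem 2 needs a bound only on the number of lists. It covers set systems as a special case: take $A(P)=[n]\setminus P$ for members $P$ of the system, and $A(P)=\emptyset$ otherwise. It does not recover the sharp rate of Andoni et al.

## 6 Conclusion and future work

On problem (3), the bottom theory of Yamamoto, Inoue and Iwanuma has the least total size of any complete family. This remains true when only implication chains have to be found. For definite hypotheses, smaller bottom theories are possible, and Theorem 3 determines how many are needed up to a constant factor in the base.

These are worst-case results about explicitly listed bottom theories. They do not exclude savings from implicit representations, from sharing clauses between theories, or from a bias that rules out long chains.

Two questions remain open. The first is the best constant in Theorem 3. The second concerns definite chains over the empty background. Theorem 3 implies that their complete families have total size $2^{\Omega(n)}$, but we have not proved the bound $2^{n-o(n)}$ for them. The exact bound in Corollary 1 uses a disjunctive background.

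## Appendix A: Proof of Theorem 1

We write $\mathrm{Ent}$ for Shannon entropy with natural logarithms. Both appendices use the chain rule and Gibbs' inequality (Cover and Thomas 2006). The latter says that if $q_y$ is a probability distribution for each value $y$ of $Y$, then

$$\mathrm{Ent}(X\mid Y)\le\mathbb E\ln\frac1{q_Y(X)}. \tag{5}$$

Equality holds only if $q_Y$ is the conditional distribution of $X$. In particular, if $X$ always lies in a set $S(Y)$ determined by $Y$, then $\mathrm{Ent}(X\mid Y)\le\mathbb E\ln|S(Y)|$.

*Proof of Theorem 1* Let $Z$ be the number of avoiding pairs, and put $Q=\sum_v2^{-|K(v)|}$. If $Z=0$, the inequality is strict. Otherwise choose $(u,\pi)$ uniformly among the avoiding pairs, so that its entropy is $\ln Z$. Read the subscripts of $\pi$ modulo $n$. Put $\lambda_1=0$ and $\lambda_m=\ln\frac m{m-1}$ for $m\ge2$. Bernoulli's inequality gives

$$\ln(m-r)\le\ln m-r\lambda_m\qquad(r=0,1,\dots,m-1). \tag{6}$$

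*Step 1: the scans.* For each $c\in[n-1]$ we reveal $(u,\pi)$ in two ways.

The *forward scan* reveals $v_c$ and then $\pi_{c+1},\pi_{c+2},\dots,\pi_{c+n}$. Let $i\in[n-1]$. Just before $\pi_{i+1}$ is revealed, the unrevealed entries form the set

$$U=\{\pi_{i+1},\dots,\pi_{i+m}\},\qquad m\in[n],\quad m\equiv c-i\pmod n.$$

The data revealed so far determine $U$, as the complement of the revealed entries. They also determine $v_i$. If $i\ge c$, it is obtained from $v_c$ by flipping the revealed coordinates. If $i<c$, it is obtained by flipping the coordinates in $U$.

The *backward scan* reveals $v_c$ and then $\pi_c,\pi_{c-1},\dots,\pi_{c-n+1}$. Let $i\in[n-1]$. Just before $\pi_i$ is revealed, the unrevealed entries form the set

$$U=\{\pi_i,\pi_{i-1},\dots,\pi_{i-m+1}\},\qquad m\in[n],\quad m\equiv i-c\pmod n.$$

Again $U$ and $v_i$ are determined. If $i\le c$, then $v_i$ is obtained from $v_c$ by flipping the revealed coordinates. If $i>c$, it is obtained by flipping those in $U$.

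In either scan, call the step just described the *step at $i$*, and write $U_i$ and $m_i$ for its values of $U$ and $m$. The entry revealed at this step lies in $U_i\setminus K(v_i)$. By (6), its conditional entropy is at most

$$\ln m_i-\lambda_{m_i}\,\mathbb E|K(v_i)\cap U_i|.$$

One further step reveals $\pi_1$ in a forward scan and $\pi_n$ in a backward scan. We bound its conditional entropy by the logarithm of the number of unrevealed entries. That number runs through $n,n-1,\dots,1$ during a scan. So the chain rule gives, for each scan from $c$,

$$\ln\frac Z{n!}\le\mathrm{Ent}(v_c)-\sum_{i=1}^{n-1}\lambda_{m_i}\,\mathbb E|K(v_i)\cap U_i|. \tag{7}$$

*Step 2: the weight of a forbidden direction.* We add the $2(n-1)$ inequalities (7). Fix an avoiding pair, an index $i\in[n-1]$ and a direction $j\in K(v_i)$. Since $j\ne\pi_i$ and $j\ne\pi_{i+1}$, we can write

$$j=\pi_{i+x}=\pi_{i-y+1},\qquad 2\le x,y\le n-1,\qquad x+y=n+1.$$

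As $c$ ranges over $[n-1]$, the forward value of $m_i$ takes each value in $[n]\setminus\{n-i\}$ once. In a forward scan, $j\in U_i$ exactly when $m_i\ge x$. The backward value of $m_i$ takes each value in $[n]\setminus\{i\}$ once. In a backward scan, $j\in U_i$ exactly when $m_i\ge y$. The total amount subtracted for $(i,j)$ is therefore

$$w(i,j)=\sum_{\substack{x\le m\le n\\ m\ne n-i}}\lambda_m+\sum_{\substack{y\le m\le n\\ m\ne i}}\lambda_m.$$

We claim that

$$w(i,j)\ge\ln4,\quad\text{with equality only if } i=n/2. \tag{8}$$

Note that $\sum_{m=k}^n\lambda_m=\ln\frac n{k-1}$ for $2\le k\le n$, and that $\lambda_m$ is strictly decreasing for $m\ge2$.

Suppose first that $x\le n-i$. Then $y>i$, so no term is missing from the second sum. That sum equals $\ln\frac n{y-1}=\ln\frac n{n-x}$. The first sum lacks the term $\lambda_{n-i}\le\lambda_x$, so it is at least $\ln\frac nx$. Hence

$$w(i,j)\ge\ln\frac{n^2}{x(n-x)}\ge\ln4.$$

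Equality requires $x=n-i$ and $x=n/2$.

Suppose instead that $x>n-i$. Then $y\le i$. The first sum equals $\ln\frac n{x-1}=\ln\frac n{n-y}$. The second lacks the term $\lambda_i\le\lambda_y$, so it is at least $\ln\frac ny$. Again $w(i,j)\ge\ln4$, and equality requires $y=i=n/2$. This proves (8).

*Step 3: summation.* We obtain

$$
\begin{aligned}
2(n-1)\ln\frac Z{n!}
&\le\sum_{i=1}^{n-1}\Big(2\,\mathrm{Ent}(v_i)-\mathbb E\sum_{j\in K(v_i)}w(i,j)\Big)\\
&\le2\sum_{i=1}^{n-1}\Big(\mathrm{Ent}(v_i)-\ln2\cdot\mathbb E|K(v_i)|\Big)\\
&\le2(n-1)\ln Q.
\end{aligned}
\tag{9}
$$

The last inequality is (5) for the distribution $q(v)=2^{-|K(v)|}/Q$. Thus $Z\le n!\,Q$.

*Step 4: equality.* Suppose that $Z=n!\,Q$. Then all three inequalities in (9) are equalities. By the third, $v_1$ has distribution $q$, so it takes every value in $\{0,1\}^n$ with positive probability. If $n\ge3$, then $1\ne n/2$, and (8) together with the second equality forces $K(v_1)=\emptyset$ for every avoiding pair. If $n=2$, the same conclusion follows from $\pi_1,\pi_2\notin K(v_1)$. Hence $K(v)=\emptyset$ for every $v$. □

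## Appendix B: Proof of Theorem 2

Let $\Pi$ be the set of permutations in the theorem. We may assume that it is nonempty. Choose $\pi$ uniformly from $\Pi$, and define

$$p_t(j)=\Pr(\pi_t=j\mid\pi_1,\dots,\pi_{t-1}),\qquad h_t(j)=p_1(j)+\dots+p_t(j).$$

Both quantities are determined by $\pi_1,\dots,\pi_{t-1}$. For a nonempty set $S\subseteq[n]$, let $t(S)$ be the first $t$ with $\pi_t\in S$, and put

$$\Lambda(S)=\sum_{j\in S}h_{t(S)}(j).$$

This positive random variable is the cumulative hazard of $S$ at the time when $S$ is first hit. In continuous time, a cumulative hazard of this kind is well known to be exponentially distributed. We need the following discrete counterpart.

**Lemma 3** *For every fixed nonempty $S\subseteq[n]$:*

1. $\mathbb E\,\Lambda(S)=1$;
2. $\mathbb E(\Lambda(S)-x)_+\le e^{-x}$ *for all real $x$, where $z_+=\max(z,0)$;*
3. $\mathbb E[-\ln\Lambda(S)]\le\gamma$.

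*Proof of Lemma 3* Put $r_t=\sum_{j\in S}p_t(j)$ and $\Lambda_t=\sum_{k=t}^{t(S)}r_k$, so that $\Lambda(S)=\Lambda_1$. Let $\rho$ be a value of $(\pi_1,\dots,\pi_{t-1})$ that has positive probability and contains no element of $S$. On the event $t(S)\ge k$, the number $r_k$ is the probability that $t(S)=k$ given $\pi_1,\dots,\pi_{k-1}$. Therefore

$$\mathbb E[\Lambda_t\mid\rho]=\sum_{k\ge t}\Pr(t(S)=k\mid\rho)=1.$$

Taking $t=1$ proves part 1.

We show by downward induction on $t$ that $\mathbb E[(\Lambda_t-x)_+\mid\rho]\le e^{-x}$ for all such $\rho$ and all $x$. The value $r=r_t$ is fixed by $\rho$. If $x\le r$, then $\Lambda_t\ge x$, and the expectation equals $1-x\le e^{-x}$.

Now let $x>r$. The event $t(S)=t$ contributes nothing. If $r=1$, as is always the case for $t=n$, the expectation is zero. Otherwise the complementary event has probability $1-r$, and on it $\Lambda_t=r+\Lambda_{t+1}$. By induction the expectation is at most $(1-r)e^{-(x-r)}\le e^{-x}$. This proves part 2.

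For part 3, let $Y$ be exponentially distributed with mean $1$. Then $\mathbb E(Y-x)_+=e^{-x}$ for $x\ge0$, and $\mathbb E[-\ln Y]=\gamma$. Since $(x-z)_+=(z-x)_++x-z$, parts 1 and 2 give, for $x\ge0$,

$$\mathbb E(\Lambda(S)-x)_+\le\mathbb E(Y-x)_+,\qquad \mathbb E(x-\Lambda(S))_+\le\mathbb E(x-Y)_+.$$

Direct integration shows that, for $z>0$,

$$-\ln z=1-z+\int_0^1\frac{(x-z)_+}{x^2}\,dx+\int_1^\infty\frac{(z-x)_+}{x^2}\,dx.$$

Take expectations with $z=\Lambda(S)$ and with $z=Y$, and compare term by term. This gives $\mathbb E[-\ln\Lambda(S)]\le\gamma$. □

*Proof of Theorem 2* Let $R_t=A(\{\pi_1,\dots,\pi_{t-1}\})$. This set contains $\pi_t$ and no earlier entry, so $t(R_t)=t$. In particular, $R_1,\dots,R_n$ are distinct nonempty members of $\mathcal A$.

Define a probability distribution on $R_t$ by

$$q_t(j)=\frac{h_t(j)}{\sum_{k\in R_t}h_t(k)}.$$

It is determined by $\pi_1,\dots,\pi_{t-1}$. The denominator is at least $1$, because $p_t$ is supported on $R_t$. Both $\{\pi_t\}$ and $R_t$ are first hit at time $t$, so

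$$q_t(\pi_t)=\frac{\Lambda(\{\pi_t\})}{\Lambda(R_t)}.$$

Apply the chain rule and (5). Since $\pi_t$ runs through $[n]$, we get

$$\ln|\Pi|\le\mathbb E\sum_{t=1}^n\ln\Lambda(R_t)+\sum_{j=1}^n\mathbb E[-\ln\Lambda(\{j\})]. \tag{10}$$

By Lemma 3(3), the second term is at most $\gamma n$.

For the first term, put $x=\ln(s/n)$. The sets $R_t$ are distinct, so for every outcome

$$\sum_{t=1}^n\Lambda(R_t)\le nx+\sum_{S\in\mathcal A,\ S\ne\emptyset}(\Lambda(S)-x)_+.$$

The sum on the right ranges over fixed sets. By Lemma 3(2), the right side has expectation at most $nx+se^{-x}=n(1+\ln(s/n))$. The concavity of the logarithm then gives

$$\mathbb E\sum_{t=1}^n\ln\Lambda(R_t)\le n\ln\big(1+\ln(s/n)\big).$$

Substituting both estimates into (10) yields $|\Pi|\le\big(e^\gamma(1+\ln(s/n))\big)^n$. □
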